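# On Counting Twice for Word Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the Pairwise Inner Product (PIP) loss of a word embedding can be in the model of Yin and Shen, where the noise has independent entries of finite variance. The answer depends on how the corpus is counted. From a single estimate of the signal matrix, no algorithm attains their bound in general. For a signal of rank $d$ over $n$ words, the best possible loss can be of order $\sqrt{n/d}$ times its value under Gaussian noise. If the two halves of the same corpus are counted separately, this gap disappears. We construct an embedding from the two counts whose loss matches the Gaussian lower bound up to an absolute constant, for every exponent $\alpha\in[0,1]$ and every spectrum with $d\le n/4$. It needs no higher moments, incoherence or spectral gaps.

## 1 Introduction

Many word embeddings are obtained by factorizing a noisy matrix of co-occurrence statistics (Levy and Goldberg, 2014). Yin and Shen (2018) measure the resulting error by the PIP loss. They assume a symmetric signal with spectrum $\lambda_1\ge\dots\ge\lambda_d>0$, and symmetric noise with iid centered entries of variance $\sigma^2$. For $0<\alpha\le1$, their main theorem bounds the expected loss of the $k$-dimensional SVD embedding by

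$$
\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}}+2\sqrt{2n}\,\alpha\sigma\sqrt{\sum_{i=1}^k\lambda_i^{4\alpha-2}}+\sqrt2\,\sigma\sum_{i=1}^k(\lambda_i^{2\alpha}-\lambda_{i+1}^{2\alpha})\sqrt{\sum_{r\le i<s}(\lambda_r-\lambda_s)^{-2}}.\tag{1}
$$

The derivation uses first-order approximations and a noise operator norm of order $\sigma\sqrt n$. Finite variance does not give such a norm, since it allows a single entry of size $\sigma n$. Rare large errors are a natural concern for text, where words occur in bursts (Church and Gale, 1995). We therefore ask for the best bound that any algorithm can attain under the stated assumption.

The answer involves another device from the same paper. To estimate $\sigma$, Yin and Shen split the corpus in half and count twice. Under Gaussian noise, the two counts say no more about the signal than their average does. Under finite variance, they can say much more. Our contributions are as follows.

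1. We find the minimax PIP loss from one count, for spectra whose values occur in pairs and are at most $n\sigma$. It can exceed (1) by a factor of order $\sqrt n$.
2. We construct an embedding from two counts that attains the Gaussian rate under finite variance alone. Its bound has the form of the first two terms of (1), with no gap term and no logarithm.
3. We show that this rate cannot be improved for any spectrum with $d\le n/4$, whatever the algorithm or the number of counts.

Matrix norms are Frobenius norms, except for the operator norm $\|\cdot\|_{\rm op}$. For a random matrix or scalar, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $a\ll b$ for $a=o(b)$.

## 2 Preliminaries and Background

### 2.1 Embeddings and the PIP Loss

Let $M=\sum_{i=1}^n\mu_iu_iu_i^T$ be the symmetric signal matrix. Its singular values $\lambda_i=|\mu_i|$ are in decreasing order, and its rank is $d$. Fix $\alpha\in[0,1]$ and put $p=2\alpha$. The oracle embedding $E$ has columns $\lambda_i^\alpha u_i$ for $i\le d$, so its PIP matrix is

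$$F=EE^T=|M|^p,\qquad\text{with the convention }0^0=0.$$

The PIP loss of an embedding $\hat E$ of any dimensionality is $\|\hat F-F\|$, where $\hat F=\hat E\hat E^T$. If $M'=\sum_j\mu_j'u_j'u_j'^T$ is another symmetric matrix, then for every real function $g$,

$$\|g(M)-g(M')\|^2=\sum_{i,j}\langle u_i,u_j'\rangle^2\big(g(\mu_i)-g(\mu_j')\big)^2.\tag{2}$$

In particular $\||M|-|M'|\|\le\|M-M'\|$.

### 2.2 Low Rank Estimation under Heavy Tails

With sufficiently heavy tails, the top eigenvalues of a symmetric noise matrix come from its largest entries (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009). Robust estimators counter this by limiting the influence of large entries, which requires the signal to be spread out. The error bound of Minsker (2018) grows with the largest entry of the signal. Wang and Fan (2022) reach the Gaussian rate with finite variance and a single, possibly incomplete, observation. They assume incoherence, and a smallest singular value exceeding $\sigma\sqrt n\log n$ times powers of the rank and condition number. We make no assumption on the singular vectors.

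### 2.3 Eigenvalues of Asymmetric Matrices

The idea of arranging two samples of a symmetric matrix into one asymmetric matrix comes from Chen, Cheng and Fan (2021); see also Cheng, Wei and Chen (2021). In their setting the noise is smaller than the signal in operator norm. Bao, Cheong and Li (2025) use asymmetrization to detect signals of fixed rank with arbitrary singular vectors. They assume that all moments exist, and report simulations in which detection survives with only two moments.

Bordenave, Chafaï and García-Zelada (2022) control the spectral radius of an iid matrix under a second moment assumption, using the orthogonality of its minors. Han (2024) extends their method to the limiting outliers of certain finite rank perturbations. We use both asymmetrization and this orthogonality. Our task is to estimate a whole matrix function, at finite $n$ and arbitrary rank. To our knowledge, the Gaussian rate has not been obtained in this generality, even for estimating $M$ itself.

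## 3 Stitched Embedding: an Estimator Built from Two Counts

A *noise matrix of variance $v$* is a symmetric matrix whose entries on and above the diagonal are iid, with mean zero and variance $v$.

**Definition 1 (Counts and risks).** With *one count* we observe $\tilde M=M+Z$, where $Z$ is a noise matrix of variance $\sigma^2$. With *two counts* we observe $\tilde M_1=M+Z_1$ and $\tilde M_2=M+Z_2$, where $Z_1,Z_2$ are iid noise matrices of variance $2\sigma^2$. The minimax risk with $j$ counts is

$$\mathcal R_j=\inf_{\hat E}\ \sup_{M,\ \text{noise law}}\ \mathbb E\|\hat E\hat E^T-EE^T\|.$$

Here $M$ ranges over the symmetric matrices with the given singular values. The algorithm may be randomized, and it knows these values, $\sigma$ and $\alpha$.

The average of two counts is one count, so the two models describe the same amount of text.

To see what averaging destroys, let $M=\lambda(e_1e_2^T+e_2e_1^T)$, which represents a single collocation. Suppose the first half of the corpus contains a burst of size $2\lambda$ at the pair $\{3,4\}$. In the average, the collocation and the burst look the same. Now take the upper triangle from the first count and the lower triangle from the second. The two blocks become

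$$\begin{pmatrix}0&\lambda\\ \lambda&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&2\lambda\\0&0\end{pmatrix}.$$

The burst still has a large singular value, but its eigenvalues are zero. This suggests thresholding eigenvalues. Eigenvectors of asymmetric matrices can be badly conditioned, so we do this through a truncated resolvent.

**Definition 2 (Stitched embedding).** Let $Y_{ij}=(\tilde M_1)_{ij}$ for $i\le j$ and $Y_{ij}=(\tilde M_2)_{ij}$ for $i>j$. For a threshold $T>0$, put

$$f(z)=(z^2)^\alpha\Big(1-\frac{T^2}{z^2}\Big)^2,\qquad
\hat G(z)=\begin{cases}(zI-Y)^{-1}&\text{if it exists and has norm at most }5\sqrt n/T,\\0&\text{otherwise.}\end{cases}$$

The principal branch makes $f$ holomorphic for $\operatorname{Re}z\ne0$. Let $\Gamma$ be the positively oriented boundary of $\{|\operatorname{Re}z|>T,\ |z|<r\}$, where $r\ge\|Y\|_{\rm op}+2T$. Define

$$X_T=\frac1{2\pi i}\oint_\Gamma f(z)\hat G(z)\,dz.$$

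Let $S$ be the real positive semidefinite matrix nearest to $X_T$. The *stitched embedding* $\hat E_k$ consists of the top $k$ eigenvectors of $S$, scaled by the square roots of their eigenvalues.

The truncation is inactive for $|z|\ge\|Y\|_{\rm op}+T$, so $X_T$ does not depend on $r$. When it is inactive on all of $\Gamma$, the integral applies $f$ to the eigenvalues of $Y$ with $|\operatorname{Re}z|>T$ and discards the others.

## 4 How Small Can the PIP Loss Be?

Two functions of the spectrum give the answer:

$$\Psi(T)^2=\sum_{i\le d}\lambda_i^{4\alpha}\min\Big(1,\frac{T^2}{\lambda_i^2}\Big),\qquad
\Phi(b)^2=\max\Big\{\sum_{i\le d}q_i\lambda_i^{4\alpha}:\ 0\le q_i\le1,\ \sum_{i\le d}q_i\lambda_i^2\le b^2\Big\}.$$

One may read $q_i$ as the fraction of direction $i$ that the noise erases, at an energy cost of $q_i\lambda_i^2$. The total noise energy is $n^2\sigma^2$. In $\Psi(\sigma\sqrt n)$, each of the $n$ directions receives an equal share. In $\Phi(n\sigma)$, the energy goes wherever it does the most harm.

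Both lower bounds below use an elementary fact.

**Lemma 1.** If $w_i\ge0$ and the random variables $\xi_i\in[0,1]$ satisfy $\mathbb E\xi_i\ge\gamma$, then $\mathbb E\sqrt{\sum w_i\xi_i}\ge\gamma\sqrt{\sum w_i}$.

*Proof.* Normalize $\sum w_i=1$ and use $\sqrt x\ge x$ on $[0,1]$. ∎

### 4.1 A Lower Bound for a Special Case: Gaussian Noise

**Theorem 1.** Let $d\le n/4$ and let the noise be Gaussian. For every algorithm, some $M$ with the given spectrum has expected PIP loss at least $c\,\Psi(\sigma\sqrt n)$.

This holds for any number of iid counts whose average has variance $\sigma^2$, because the average is sufficient. Bounds of this kind are familiar in subspace estimation (Cai and Zhang, 2018; Wahl, 2022). Appendix A.1 proves the form we need.

### 4.2 A Lower Bound for the Generic Case: One Count

Call a spectrum *paired* if $d=2m$ and $\lambda_{2j-1}=\lambda_{2j}$ for every $j\le m$. For example, the symmetric dilation $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ of any rectangular matrix $A$ has a paired spectrum.

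**Theorem 2.** For every spectrum, $\mathcal R_1\le5\,\Phi(n\sigma)$. If the spectrum is paired, $d\le n/4$ and $\lambda_1\le n\sigma$, then

$$\mathcal R_1\ge\Phi(n\sigma)/170.$$

The lower bound holds for a single symmetric, infinitely divisible noise law, which the algorithm may know.

By infinite divisibility, this noise is the average of two iid noise matrices of variance $2\sigma^2$. The lower bound therefore applies to data obtained by pooling two counts.

*Proof.* The upper bound is proved in Appendix A.2. For the lower bound, write $a_j=\lambda_{2j}$. In the linear program defining $\Phi$, we may take $q_i$ constant on each pair. The resulting program has an optimal vertex with at most one fractional coordinate. Its support $\mathcal S\subseteq\{1,\dots,m\}$ satisfies

$$2\sum_{j\in\mathcal S}a_j^{2p}\ge\Phi(n\sigma)^2,\qquad 2\sum_{j\in\mathcal S}a_j^2\le n^2\sigma^2+2\lambda_1^2\le3n^2\sigma^2.$$

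*The construction.* Regard unordered pairs of distinct words as edges. Draw a uniformly random sequence of disjoint edges $h_1,\dots,h_m$. Let $M$ equal $a_j$ at the two entries indexed by $h_j$, and zero elsewhere. Then $M$ has the required spectrum. The matrix $F$ is diagonal, with $a_j^p$ at the endpoints of $h_j$ and zero elsewhere.

At each position $e$ on or above the diagonal, put

$$Z_e=g_e+\sum_{j\in\mathcal S}a_j(\pi^+_{e,j}-\pi^-_{e,j}).$$

All these variables are independent, and the $\pi^\pm_{e,j}$ are Poisson with mean $1/(4n^2)$. The sum has variance at most $3\sigma^2/4$. The centered Gaussian $g_e$ brings the total variance to $\sigma^2$.

For an edge $e$, call each unit of $\pi^+_{e,j}$ a *burst of type $j$*. Bursts have independent uniform positions. The number of type $j$ is Poisson with mean $\nu=(n-1)/(8n)$. Since $n\ge8$, we have $7/64\le\nu\le1/8$.

*A burst can replace a signal edge.* Let $A_j$ be the event that there is exactly one burst $h_j'$ of type $j$, and that $h_j,h_j'$ are disjoint from each other and from all other signal edges and bursts.

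Condition on there being exactly one burst of type $j$. It meets a signal edge with probability at most $2d/n\le1/2$. The expected number of other bursts is at most $m/8\le n/64$, and each meets $h_j\cup h_j'$ with probability at most $8/n$. Hence

$$\mathbb P(A_j)\ge\nu e^{-\nu}\Big(1-\frac12-\frac18\Big)\ge\frac1{30}.$$

Exchanging the positions of $h_j$ and $h_j'$ is a measure-preserving involution of $A_j$. It leaves $\tilde M$ unchanged, and hence also the output $\hat F$.

Let $x,x'$ be the smaller endpoints of $h_j,h_j'$. Let $\xi_j$ indicate that $A_j$ occurs and that $\hat F_{xx}\le a_j^p/2$ or $\hat F_{x'x'}>a_j^p/2$. For each outcome in $A_j$, either it or its image has $\xi_j=1$. Thus $\mathbb E\xi_j\ge1/60$.

On $A_j$ we have $F_{xx}=a_j^p$ and $F_{x'x'}=0$. The vertices involved are distinct for the different $j$ such that $A_j$ occurs. Therefore

$$\|\hat F-F\|^2\ge\frac14\sum_{j\in\mathcal S}a_j^{2p}\xi_j.$$

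By Lemma 1, the expected loss is at least $\Phi(n\sigma)/(120\sqrt2)\ge\Phi(n\sigma)/170$. ∎

For example, take $d=2$ and $\lambda_1=\lambda_2=\lambda=n\sigma$. Under the prior above, every algorithm has loss at least $\lambda^p/2$ with probability at least $1/60$. We can break the tie by adding a small $\epsilon$ to the diagonal of $M$ at the endpoints of $h_1$. Because of the Gaussian component, this changes the law of $\tilde M$ by $O(\epsilon/\sigma)$ in total variation. For small $\epsilon$, expression (1) at $k=2$ is $O(\lambda^p/\sqrt n)$. Thus (1) fails by a factor of order $\sqrt n$, and no other algorithm using $\tilde M$ repairs it.

The signals in this proof are sparse. For the truncated SVD, the mechanism recalled in Section 2.2 causes failure whatever the singular vectors are. Appendix A.3 proves the following.

**Proposition 1.** Fix $\alpha>0$, and take any sequence of nonzero signals with $d\ll n$ and $\lambda_1\ll n\sigma/\sqrt d$. There are noise laws of variance $\sigma^2$ under which, with probability tending to one, the SVD embedding has PIP loss at least $\|F\|$ at every dimensionality.

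### 4.3 Two Counts Recover the Gaussian Rate

**Theorem 3 (Main theorem).** There is an absolute constant $C_0$ with the following property. Let $M$ be any symmetric matrix and let $\alpha\in[0,1]$. Suppose $Z_1,Z_2$ are symmetric, and all their entries on and above the diagonal are independent and centered, with variance at most $2\sigma^2$.

1. For every $T>0$, with probability at least $1-C_0n\sigma^2/T^2$, we have $\|X_T-F\|\le C_0\Psi(T)$. On this event, for every $k$,
$$\|\hat E_k\hat E_k^T-EE^T\|\le\sqrt{\sum_{k<i\le d}\lambda_i^{4\alpha}}+2C_0\Psi(T).\tag{3}$$
2. $\mathcal R_2\le C\,\Psi(\sigma\sqrt n)$. Consequently, for every spectrum with $d\le n/4$,
$$\mathcal R_2\asymp\Psi(\sigma\sqrt n).$$

Taking $T=\sigma\sqrt{C_0n/\delta}$ gives confidence $1-\delta$ and uses no knowledge of $M$.

To compare the two models, take an even $d\le n/4$ and let all $d$ singular values equal $\lambda\le n\sigma$. Then

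$$\frac{\mathcal R_1}{\|F\|}\asymp\min\Big(1,\frac{n\sigma}{\lambda\sqrt d}\Big),\qquad\frac{\mathcal R_2}{\|F\|}\asymp\min\Big(1,\frac{\sigma\sqrt n}{\lambda}\Big).$$

At $\lambda=n\sigma/\sqrt d$, the relative loss is of order $1$ with one count and of order $\sqrt{d/n}$ with two.

We now prepare the proof. The matrix $W=Y-M$ has $n^2$ independent centered entries of variance at most $2\sigma^2$. Its operator norm may be far above $T$, so the usual perturbation bounds do not apply. We work with determinants, in which no entry of $W$ is ever squared. For deterministic $G\in\mathbb C^{n\times n}$, define

$$\Delta(G)=\det(I-GW),\qquad J(G)=GW\operatorname{adj}(I-GW)\,G,\qquad R(G)=\frac{J(G)}{\Delta(G)}-GWG.$$

Whenever $\Delta(G)\neq0$,

$$(I-GW)^{-1}G=G+\frac{J(G)}{\Delta(G)}=G+GWG+R(G).\tag{4}$$

For $G=(zI-M)^{-1}$, the left side is $(zI-Y)^{-1}$. The next two lemmas are proved in Appendices A.4 and A.5.

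**Lemma 2.** If $\|G\|\le1/(2\sigma)$, then $\|\Delta(G)-1\|_{L^2}\le2\sigma\|G\|$.

Since this holds on a complex ball, it also controls derivatives in $G$, and those derivatives determine the resolvent.

**Lemma 3.** Let $\|G\|,\|H\|\le\rho\le1/(16\sigma)$, and let $\mathcal A_G$ be the event $|\Delta(G)-1|\le1/2$.

1. As maps into $L^2$, $\Delta$ and $J$ have derivatives at $G$ of norm at most $4\sigma$ and $16\sigma\rho$, respectively.
2. The remainder satisfies
$$\mathbb E\big[\|R(H)\|1_{\mathcal A_H}\big]\le70\sigma^2\rho^3,\qquad
\mathbb E\big[\|R(G)-R(H)\|1_{\mathcal A_G\cap\mathcal A_H}\big]\le660\sigma^2\rho^2\|G-H\|.$$

Bounding $R(G)$ directly would incur an error from all $n$ directions. We instead subtract a remainder $R(H)$ whose contour integral is zero, where $H$ differs from $G$ only in the strong signal directions.

*Proof of Theorem 3.* By scaling, assume $T=1$. Put $s=\sigma\sqrt n$. We may assume $s\le1/48$, since otherwise part 1 is vacuous for $C_0\ge48^2$. Define

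$$\kappa=\#\{i:\tfrac12<\lambda_i<2\},\qquad\eta=\sqrt{\kappa/n}\le1,\qquad\Lambda^2=\sum_{\lambda_i>1/2}\lambda_i^{2p-2}.$$

Since $0\le p\le2$,

$$\sqrt\kappa\le2\Lambda\le4\Psi(1).\tag{5}$$

**Step 1: deterministic estimates.** Let $G(z)=(zI-M)^{-1}$ and

$$H(z)=\sum_{\lambda_i\le1/2}\frac{u_iu_i^T}{z-\mu_i}+1_{\{p>1\}}\sum_{\lambda_i>1/2}\frac{u_iu_i^T}{z},$$

where the first sum includes the null directions. Consider $z=\pm1+iy$ with $y\ne0$. Call $z$ *far* if $|y|>\eta$, and *near* otherwise.

If $\lambda_i\notin(1/2,2)$, then $|z-\mu_i|^2\ge1/4+y^2\ge|z|^2/4$. For the other $\kappa$ indices, $|z-\mu_i|\ge|y|$. Hence

$$\|G\|^2\le\frac{4n}{|z|^2}+\frac\kappa{y^2},\quad\|G'\|\le\frac{4\sqrt n}{|z|^2}+\frac{\sqrt\kappa}{y^2},\quad\|H\|\le\frac{2\sqrt n}{|z|},\quad\|H'\|\le\frac{4\sqrt n}{|z|^2}.\tag{6}$$

At far points $\eta^2|z|^2\le2y^2$, so $\|G\|\le3\sqrt n/|z|$. Note that $3\sqrt n\le1/(16\sigma)$.

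Let $\theta=|y|/|z|$. The distance from $z$ to the real axis is $\theta|z|$, and the distance from $\mu_i$ to the line $\mathbb Rz$ is $\theta\lambda_i$. Therefore $|z-\mu_i|\ge\theta|z|^t\lambda_i^{1-t}$ for $t\in[0,1]$. The nonzero eigenvalues of the normal matrix $G-H$ are indexed by $\lambda_i>1/2$. They equal $1/(z-\mu_i)$ if $p\le1$, and $\mu_i/(z(z-\mu_i))$ if $p>1$. Taking $t=p$ in the first case and $t=p-1$ in the second gives

$$\|G-H\|\le\frac{\Lambda}{\theta|z|^p}.\tag{7}$$

Finally, $|z^2-1|=|y|\sqrt{4+y^2}\le2|y||z|$, so

$$|f(z)|\le4\theta^2|z|^p\le4y^2.\tag{8}$$

**Step 2: a good event.** Let $\Omega$ be the event that

- $|\Delta(G(z))-1|\le1/2$ and $\|J(G(z))\|\le\sqrt n$ at all far points, and
- $|\Delta(H(z))-1|\le1/2$ on both lines $\operatorname{Re}z=\pm1$.

Along each of the four far half-lines, $G(z)$ tends to zero and, by (6), traces a curve of length at most $(2\pi+1)\sqrt n\le8\sqrt n$. The same holds for $H(z)$ along each vertical half-line starting at $\pm1$.

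Since $\Delta(0)=1$ and $J(0)=0$, each supremum is at most the integral of the norm of the corresponding derivative. Apply Minkowski's inequality and Lemma 3(1) with $\rho=3\sqrt n$. On each half-line, the supremum of $|\Delta-1|$ has $L^2$ norm at most $32s$, and that of $\|J\|$ has $L^2$ norm at most $384s\sqrt n$. Chebyshev's inequality gives

$$\mathbb P(\Omega^c)\le Cs^2.$$

On $\Omega$, identity (4) gives $\|(zI-Y)^{-1}\|\le3\sqrt n+2\sqrt n$ at far points, so the truncation is inactive there.

The function $\Delta(H(z))-1$ is holomorphic for $|z|>1/2$ and vanishes at infinity. On $\Omega$, the maximum principle bounds its modulus by $1/2$ throughout $|\operatorname{Re}z|\ge1$. Hence $R(H(z))$ is holomorphic on and inside $\Gamma$.

**Step 3: decomposition of the error.** For real $x$, let $\phi(x)=f(x)$ when $|x|>1$ and $\phi(x)=0$ otherwise. This function is continuously differentiable. Write $\phi[a,b]$ for its divided difference, with $\phi[a,a]=\phi'(a)$.

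Put $B=G+GWG+R(H)$. On $\Omega$, for large $r$, Cauchy's formula gives

$$\frac1{2\pi i}\oint_\Gamma fB\,dz=\phi(M)+L,\qquad u_i^TLu_j=\phi[\mu_i,\mu_j]\,u_i^TWu_j.$$

Eigenvalues at $\pm1$ give removable singularities, because $f$ has double zeros there. Thus

$$X_1-F=(\phi(M)-F)+L+\frac1{2\pi i}\oint_\Gamma f(\hat G-B)\,dz.\tag{9}$$

At far points, and on the circular arcs for large $r$, we have $\hat G-B=R(G)-R(H)$.

For fixed $W$ and small $G$, $R(G)=\sum_{j\ge2}(GW)^jG$. On the arcs, $G$ and $H$ are $O(1/r)$ and $G-H=O(r^{-p})$. The integrand there is $O(r^{-2})$, so the arcs contribute $O(1/r)$. We let $r\to\infty$ and keep only the vertical lines.

**Step 4: bounds on the terms.**

*Bias.* For $\lambda_i>1$ we have $|\phi(\mu_i)-\lambda_i^p|\le2\lambda_i^{p-2}$. For $\lambda_i\le1$ the difference is $\lambda_i^p$. Hence $\|\phi(M)-F\|\le2\Psi(1)$.

*Linear term.* For $x\ne0$ we have $0\le\phi(x)\le|x|^p$ and $|\phi'(x)|\le3|x|^{p-1}$. Suppose $|a|\ge|b|$. If $|a|\le1$, then $\phi[a,b]=0$. Otherwise $|\phi[a,b]|\le6|a|^{p-1}$. This follows from the bound on $\phi$ when $|a-b|\ge|a|/2$, and from the mean value theorem when $|a-b|<|a|/2$. Since $\mathbb E(u_i^TWu_j)^2\le2\sigma^2$,

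$$\mathbb E\|L\|^2\le2\sigma^2\cdot2n\cdot36\Lambda^2=144s^2\Lambda^2.$$

*Far points.* Apply Lemma 3(2) with $\rho=3\sqrt n/|z|$, and then (7) and (8):

$$\mathbb E\Big[1_\Omega\int_{\rm far}|f|\,\|R(G)-R(H)\|\,|dz|\Big]\le C\int_{\mathbb R}\theta^2|z|^p\,\frac{s^2}{|z|^2}\,\frac{\Lambda}{\theta|z|^p}\,dy\le Cs^2\Lambda.$$

*Near points.* Here $\sqrt n\le\sqrt\kappa/|y|$. The definition of $\hat G$, the bounds (6) and Lemma 3(2) give

$$\|\hat G\|+\|G\|\le\frac{8\sqrt\kappa}{|y|},\qquad\|GWG\|_{L^2}\le\sqrt2\sigma\|G\|^2\le\frac{Cs\sqrt\kappa}{y^2},\qquad\mathbb E[1_\Omega\|R(H)\|]\le\frac{Cs^2\sqrt\kappa}{|y|}.$$

Multiply by $|f|\le4y^2$ and integrate over $|y|\le\eta\le1$. The three contributions are at most $C\sqrt\kappa$ deterministically, $Cs\sqrt\kappa$ in $L^2$, and $Cs^2\sqrt\kappa$ in $L^1$.

Combining these estimates with (5) and (9), on $\Omega$ we have

$$\|X_1-F\|\le C\Psi(1)+V_1+V_2,$$

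where $V_1,V_2\ge0$, $\|V_1\|_{L^2}\le Cs\Psi(1)$ and $\|V_2\|_{L^1}\le Cs^2\Psi(1)$. Each $V_j$ exceeds $\Psi(1)$ with probability at most $Cs^2$. This proves the bound on $X_T$.

Projection onto a convex set is a contraction, so $\|S-F\|\le\|X_T-F\|$. Let $S_k$ and $F_k$ be best rank-$k$ approximations of $S$ and $F$. Then

$$\|S_k-F\|\le\|F_k-S\|+\|S-F\|\le\|F_k-F\|+2\|S-F\|,$$

which proves (3).

**Step 5: the expected loss.** We combine thresholds by the standard method of intersecting confidence sets (see Devroye, Lerasle, Lugosi and Oliveira, 2016). Return to the original scale, and put $\psi=\Psi(\sigma\sqrt n)$ and $T_j=2^j\sigma\sqrt n$ for $j\ge0$. Then $\Psi(T_j)\le2^j\psi$. The closed ball $\mathcal B_j$ of radius $C_02^j\psi$ about $X_{T_j}$ therefore misses $F$ with probability at most $C_04^{-j}$.

Let $j_*$ be the least $j$ such that $F\in\bigcap_{l\ge j}\mathcal B_l$. Then $\mathbb P(j_*>j)\le C4^{-j}$, so $\mathbb E2^{j_*}\le C$.

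The algorithm finds the least $j$ for which $\bigcap_{l\ge j}\mathcal B_l$ contains a real positive semidefinite matrix, and factorizes the one of least norm. Both this matrix and $F$ lie in $\mathcal B_{j_*}$. The loss is at most $2C_02^{j_*}\psi$, which has expectation at most $C\psi$. Theorem 1 gives the matching lower bound. ∎

**Remark.** With $p=1$, the same proof applies to $f(z)=z(1-T^2/z^2)^2$ and the target $M$. Indeed, $|f|$ and the size of the bias are unchanged, and $|\phi'|\le3$ bounds the divided differences. With probability at least $1-Cn\sigma^2/T^2$, this estimates $M$ with error at most

$$C\Big(\sum_i\min(\lambda_i^2,T^2)\Big)^{1/2}\le CT\sqrt d.$$

Since unequal variances are allowed, rectangular matrices are covered by symmetric dilation.

## 5 Two Consequences

### 5.1 With One Count, Dimensionality Selection Gains Little in the Worst Case

Take $\alpha=1/2$, the exponent associated with skip-gram and GloVe. Then

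$$\Phi(n\sigma)=\min(\|M\|,n\sigma).$$

The empty embedding has loss $\|M\|$. By (2), the SVD embedding with $k=n$ has expected loss at most $n\sigma$. Under the hypotheses of Theorem 2, one of these two extremes is therefore minimax up to an absolute constant. For flat spectra, rescaling removes even this constant.

**Proposition 2.** Let $\alpha=1/2$ and let $d\ll n$ be even. Suppose all $d$ singular values equal $\lambda$, with $\sigma\sqrt n\ll\lambda\ll\sigma n$. With one count, the minimax mean squared PIP loss is

$$(1+o(1))\,\frac{d\lambda^2\cdot n^2\sigma^2}{d\lambda^2+n^2\sigma^2}.$$

It is attained asymptotically by a scalar multiple of the SVD embedding with $k=n$.

The proof is in Appendix A.6. Any guarantee of a substantial gain from an intermediate dimensionality must thus use more than the spectrum and the noise variance.

### 5.2 With Two Counts, Gaps and Over-Parametrization Do Not Matter

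For every $k\le d$,

$$\Psi(T)\le\sqrt{\sum_{k<i\le d}\lambda_i^{4\alpha}}+T\sqrt{\sum_{i\le k}\lambda_i^{4\alpha-2}}.$$

For fixed $\alpha>0$ and a fixed confidence level, (3) is thus bounded by a constant times the first two terms of (1).

Removing the third term can change the rate. Take $\alpha=1/2$, $d\le n/4$ and $\lambda_i=2^{d-i}n^2\sigma$. For $k<d$, the first term of (1) is at least $n^2\sigma$. For $k=d$, the null directions make each summand of the third term at least $\sigma\sqrt n/2$. So (1) is at least $d\sigma\sqrt n/2$ for every $k\le d$, whereas $\mathcal R_2\asymp\sigma\sqrt{nd}$.

Once $k\ge\#\{i:\lambda_i>T\}$, the right side of (3) is at most $(2C_0+1)\Psi(T)$. This remains true up to $k=n$, and for every $\alpha\in[0,1]$, because the threshold has already done the regularization.

## 6 Conclusion

Under finite variance, the PIP bound (1) is out of reach for every algorithm that sees only the pooled matrix. Keeping the two halves of the corpus separate yields a bound without the gap term, and this bound is optimal up to an absolute constant for every spectrum with $d\le n/4$.

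Our characterization for one count covers paired spectra with $\lambda_1\le n\sigma$, and we leave other spectra open. The results concern the model with independent noise entries. We have not optimized the constants or tested the stitched embedding on a corpus.

## A Appendix

### A.1 Proof of Theorem 1

We use Lemma 2.2 of Dasgupta and Gupta (2003). If $w$ is uniform on the unit sphere of $\mathbb R^m$, $\Pi$ is a fixed orthogonal projection of rank $l$, and $0<\beta<1$, then

$$\mathbb P\big(\|\Pi w\|^2\le\beta l/m\big)\le\exp\big(\tfrac l2(1-\beta+\ln\beta)\big).\tag{10}$$

By sufficiency, it is enough to treat one count. Let $M=\sum_{i\le d}\lambda_iu_iu_i^T$ with a uniformly random orthonormal frame. Let $\hat F_d$ be a best rank-$d$ approximation of the output $\hat F$, and let $V$ be its range. Since $F$ has rank $d$,

$$4\|\hat F-F\|^2\ge\|\hat F_d-F\|^2\ge\sum_{i\le d}\lambda_i^{2p}\operatorname{dist}(u_i,V)^2.\tag{11}$$

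The second inequality follows by projecting the columns onto $V^\perp$.

Fix $i$ and put $\epsilon_i^2=\min(1,n\sigma^2/(20\lambda_i^2))$. We can generate the prior from a uniform orthonormal frame $((u_j)_{j\ne i},a,w)$ of $d+1$ vectors, by setting $u_i=\sqrt{1-\epsilon_i^2}\,a+\epsilon_iw$. Condition on $a$ and $(u_j)_{j\ne i}$. Then $w$ is uniform on the sphere of a subspace $U$ of dimension $n-d$.

Let $\mathbb P$ be the conditional law of $(w,\tilde M)$. Let $\mathbb Q$ be the law obtained when $a$ replaces $u_i$ in the signal. The two signals differ by a matrix of squared norm $2\lambda_i^2\epsilon_i^2$. The formula for Gaussian likelihood ratios gives

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp(2\lambda_i^2\epsilon_i^2/\sigma^2)\le e^{n/10}.$$

Let $\Pi$ project onto $U\cap V^\perp$, which has dimension at least $n-2d\ge n/2$. Then $\operatorname{dist}(u_i,V)\ge\epsilon_i\|\Pi w\|$. Under $\mathbb Q$, the vector $w$ is independent of $\Pi$, so (10) with $\beta=1/8$ gives $\mathbb Q(\|\Pi w\|\le1/4)\le e^{-0.3n}$. By Cauchy–Schwarz and $n\ge4$,

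$$\mathbb P(\|\Pi w\|\le1/4)\le e^{-0.1n}<0.7.$$

Thus $\operatorname{dist}(u_i,V)\ge\epsilon_i/4$ with probability at least $0.3$. Since $\sum_i\lambda_i^{2p}\epsilon_i^2\ge\Psi(\sigma\sqrt n)^2/20$, the theorem follows from (11) and Lemma 1. ∎

### A.2 Proof of the Upper Bound in Theorem 2

Let $M'$ be a nearest matrix to $\tilde M$ among the symmetric matrices with the given singular values. Then $\|M'-M\|\le2\|Z\|$. Output the embedding with $\hat F=|M'|^p$.

Order the eigenvectors of $M'$ by decreasing singular value. The numbers $w_{ij}=\langle u_i,u_j'\rangle^2$ form a doubly stochastic matrix. For $i\le d$, put

$$q_i=\frac12\sum_{j>i}(w_{ij}+w_{ji})(1-\lambda_j/\lambda_i)^2\in[0,1].$$

By (2), $2\sum_iq_i\lambda_i^2=\||M|-|M'|\|^2\le4\|Z\|^2$. Also $1-x^p\le2(1-x)$ on $[0,1]$, so (2) gives

$$\|\hat F-F\|^2\le8\sum_iq_i\lambda_i^{2p}\le8\,\Phi(\sqrt2\|Z\|)^2.$$

Rescaling a feasible vector $q$ shows that $\Phi(b)^2\le(1+b^2/b_0^2)\Phi(b_0)^2$. Take $b_0=n\sigma$ and use $\mathbb E\|Z\|^2=n^2\sigma^2$. This gives $\mathbb E\|\hat F-F\|^2\le24\,\Phi(n\sigma)^2$. ∎

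### A.3 Proof of Proposition 1

Choose $t$ with $\lambda_1+\sigma\sqrt n\ll t\ll n\sigma/\sqrt d$. Let each noise entry equal $t$ or $-t$ with probability $\sigma^2/(2t^2)$ each, and zero otherwise.

The number of nonzero entries above the diagonal is binomial, with mean asymptotic to $n^2\sigma^2/(2t^2)\gg d$. Given one such entry, the probability that another nonzero entry on or above the diagonal shares an index with it is at most $2n\sigma^2/t^2=o(1)$. With probability tending to one, $Z$ therefore has at least $d$ isolated $2\times2$ blocks with singular values $t$.

By Weyl's inequality, the singular values of $\tilde M$ then satisfy $\tilde\lambda_d\ge t-\lambda_1$. Hence $\tilde\lambda_i^p\ge2\lambda_i^p$ for all $i\le d$ when $n$ is large. By the Hoffman–Wielandt inequality, the squared loss at any dimensionality $k$ is at least

$$\sum_{i\le d}\big(\tilde\lambda_i^p1_{\{i\le k\}}-\lambda_i^p\big)^2\ge\|F\|^2.\qquad∎$$

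### A.4 Proof of Lemma 2

The argument adapts that of Bordenave, Chafaï and García-Zelada (2022) from multiples of the identity to arbitrary $G$. Expanding in principal minors and applying the Cauchy–Binet formula,

$$\Delta(G)-1=\sum_{j=1}^n(-1)^j\sum_{|\mathcal I|=|\mathcal J|=j}\det G_{\mathcal I\mathcal J}\det W_{\mathcal J\mathcal I}.$$

Each minor of $W$ is a signed sum of $j!$ products of $j$ distinct entries. No set of entries occurs twice in the full expansion. The entries are independent and centered, so these products are orthogonal in $L^2$. Each has second moment at most $(2\sigma^2)^j$.

By Cauchy–Binet again, $\sum_{\mathcal I,\mathcal J}|\det G_{\mathcal I\mathcal J}|^2$ is the $j$-th elementary symmetric polynomial of the eigenvalues of $GG^*$. It is therefore at most $\|G\|^{2j}/j!$. Since $2\sigma^2\|G\|^2\le1/2$,

$$\mathbb E|\Delta(G)-1|^2\le\sum_{j\ge1}(2\sigma^2\|G\|^2)^j\le4\sigma^2\|G\|^2.\qquad∎$$

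### A.5 Proof of Lemma 3

We use Cauchy's estimate in the following form. Suppose a polynomial map from $\mathbb C^{n\times n}$ to a complex normed space has norm at most $b$ on the ball $\|G\|\le2\rho$. Then its derivative has norm at most $b/\rho$ on the ball $\|G\|\le\rho$, and the map is $b/\rho$-Lipschitz there. This follows from Cauchy's formula on each complex line.

By Lemma 2, $\|\Delta-1\|_{L^2}\le1$ on the ball of radius $1/(2\sigma)$. So the derivative of $\Delta$ has norm at most $4\sigma$ on the ball of radius $1/(4\sigma)$.

Put $N(G)=W\operatorname{adj}(I-GW)$. By Jacobi's formula, the derivative of $\Delta$ in direction $A$ is $-\operatorname{tr}(AN(G))$. In particular, $N$ is a polynomial in $G$ with coefficients in $L^2$, and $N(0)=W$. The derivative bound and a second application of Cauchy's estimate give

$$\|\operatorname{tr}(AN(G))\|_{L^2}\le4\sigma\|A\|\qquad\text{for }\|G\|\le1/(4\sigma),$$

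$$\|\operatorname{tr}(A(N(G)-W))\|_{L^2}\le32\sigma^2\|A\|\|G\|\qquad\text{for }\|G\|\le1/(8\sigma).$$

Independence also gives $\|\operatorname{tr}(AW)\|_{L^2}\le\sqrt2\sigma\|A\|$.

For any $X$, the $(a,b)$ entry of $GXG$ is $\operatorname{tr}(A_{ab}X)$ with $A_{ab}=Ge_be_a^TG$. Moreover $\sum_{a,b}\|A_{ab}\|^2=\|G\|^4$. Summing over entries shows that $\|GWG\|_{L^2}\le\sqrt2\sigma\|G\|^2$ for every $G$. It also shows that, for $\|G\|\le1/(8\sigma)$,

$$\|J(G)\|_{L^2}\le4\sigma\|G\|^2,\qquad\|J(G)-GWG\|_{L^2}\le32\sigma^2\|G\|^3.$$

Cauchy's estimate applied to the first of these bounds completes part 1.

For part 2, consider

$$K(G)=J(G)-\Delta(G)GWG=\big(J(G)-GWG\big)+(1-\Delta(G))GWG.$$

This is a polynomial in $G$ with coefficients in $L^1$. By Cauchy–Schwarz and Lemma 2,

$$\|K(G)\|_{L^1}\le(32+2\sqrt2)\sigma^2\|G\|^3\le35\sigma^2\|G\|^3\qquad\text{for }\|G\|\le1/(8\sigma).$$

Since $R=K/\Delta$, the first bound of part 2 follows. Cauchy's estimate also shows that $K$ is $280\sigma^2\rho^2$-Lipschitz into $L^1$ on the ball of radius $\rho$.

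On $\mathcal A_G\cap\mathcal A_H$, both determinants have modulus between $1/2$ and $3/2$. Therefore

$$\|R(G)-R(H)\|\le2\|K(G)-K(H)\|+4\big(\|J(H)\|+\tfrac32\|HWH\|\big)|\Delta(G)-\Delta(H)|.$$

By Cauchy–Schwarz, the right side has expectation at most

$$\big(560+16(4+\tfrac32\sqrt2)\big)\sigma^2\rho^2\|G-H\|\le660\sigma^2\rho^2\|G-H\|.\qquad∎$$

### A.6 Proof of Proposition 2

For the upper bound, multiply the full SVD embedding by $\sqrt t$, where $t=d\lambda^2/(d\lambda^2+n^2\sigma^2)$. Its PIP matrix is $|t\tilde M|$. By (2), its mean squared loss is at most

$$\mathbb E\|t\tilde M-M\|^2=(1-t)^2d\lambda^2+t^2n^2\sigma^2=\frac{d\lambda^2\cdot n^2\sigma^2}{d\lambda^2+n^2\sigma^2}.$$

For the lower bound, let $M$ be $\lambda$ times the adjacency matrix of a uniformly random matching with $m=d/2$ edges. Let the noise entries be $\lambda(\pi_e-\tau)$, where $\pi_e$ is Poisson with mean $\tau=\sigma^2/\lambda^2$. As before, each unit of an off-diagonal $\pi_e$ is a burst. The number of bursts is Poisson with mean $\nu=\tau\binom n2$, and $1\ll\nu\ll n$.

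Call a signal edge or burst *isolated* if it shares no vertex with any other. Let $m'$ and $b'$ be the numbers of isolated signal edges and isolated bursts. Any given one fails to be isolated with probability $O((m+\nu)/n)=o(1)$. Hence $m'/m\to1$ and $b'/\nu\to1$ in probability.

In addition to $\tilde M$, tell the algorithm which non-isolated edges belong to the signal. All choices of $m'$ signal edges among the $m'+b'$ isolated edges are then equally likely. The conditional variances of the corresponding diagonal entries of $F$ sum to $2\lambda^2m'b'/(m'+b')$, read as zero if there are no isolated edges.

The function $xy/(x+y)$ is increasing in each argument and homogeneous of degree one. Every algorithm therefore has mean squared loss at least

$$(1-o(1))\,\frac{2\lambda^2m\nu}{m+\nu}.$$

Substituting $2\lambda^2m=d\lambda^2$ and $2\lambda^2\nu=n(n-1)\sigma^2$ completes the proof. ∎
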